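\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{thm-restate,dsfont,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ptl}{\phi_{TL}}
\newcommand{\pin}{\phi_{I}}
\newcommand{\win}{\mathcal{S}}
\newcommand{\dif}{\,\mathrm{d}}

\begin{document}

\title{The Capacity of Transfer Learning under Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A source learner passes $n$ bits to a recipient, which is then given a task and searches for a solution with $q$ queries. If the two problems are identical, the bits can be worth about $nq$ memorized instances. We prove that this effect disappears under distribution shift. Suppose the problems consist of independent entries, each of which drifts with probability $\eps$. Then for every search problem whose solutions involve at most $r$ entries, and for every $q$, any transfer method is matched by passing $O(n/\eps)$ raw instances. The success probability loses a factor $(8/\eps)^r$, or $11$ when $r=1$, and an additive $2^{-n}$. For retrieval among $N$ entries we find the exact limit: with $n=\sigma N\log(N/q)$ bits, the best success probability tends to $(1-\eps)\min\{1,\sigma/\eps\}$. An area law describes what a single string can achieve at all drift levels at once. We also determine the exact trade-off between zero-shot success and success after adaptation. When $\sigma\le\eps$, every optimal transfer method has vanishing zero-shot success.

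\keywords{Transfer Learning \and Algorithmic Search Framework \and Distribution Shift \and Instance Transfer.}
\end{abstract}

\section{Introduction}

A pretrained model is built before its downstream task is known, and it is deployed in a world that differs somewhat from the one it was trained in. Williams, Tadesse, Sam, Sun and Monta\~nez~\cite{williams} proposed to study the limits of such transfer in the algorithmic search framework. The source hands over a binary string $L$, and the recipient runs a black-box search that may consult $L$. They proved necessary conditions for success, observed that their dependence bound is loose, and suggested zero-shot performance as a heuristic for recognizing a useful source.

Their formulation raises three questions. How much can $n$ transferred bits be worth? What should the bits contain? Can a good string be recognized before any adaptation? The difficulty is that bits and queries interact. A string can be useless by itself and very useful when combined with a few answers from the recipient's problem, and the same bits can be reused in this way for many tasks.

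We address these questions for problems made of independent entries that drift between source and recipient. Our main result, Theorem~\ref{thm:univ}, says that \emph{instance transfer is universal}. Whatever the string encodes, a list of $O(n/\eps)$ source entries combined with uninformed search does about as well. The length of the list does not depend on the number of queries, the number of entries, or the number of tasks.

We then solve a basic retrieval problem exactly (Theorems~\ref{thm:dep}--\ref{thm:zero}). Here the best string beats memorization by up to a factor $1/\eps$, because it stores only what is needed to undo the drift. Such a string is of no use until the recipient starts querying. As a result, among strings that use their bits efficiently, zero-shot performance ranks transferability in reverse.

\section{Distinctions from Prior Work}

The bounds of~\cite{williams} are one-sided, and they charge for the whole of the recipient's information resource however little of it is queried. Yueksel~\cite{yueksel} recently found the exact information needed for search with a verifier that only accepts or rejects. There a search is in effect a list of guesses, and the source information may depend on the task. In our setting the string is fixed before the task, and queries return values that can be combined with it. Stiles and Wornell~\cite{stiles} study a rate-limited representation shared among tasks, with no queries. Statistical theories such as~\cite{hk} count source and recipient samples and place no limit on the transferred string.

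The closest results concern \emph{identical} source and recipient, a case known in cryptography as preprocessing. The presampling theorem of Unruh~\cite{unruh}, made tight by Coretti, Dodis, Guo and Steinberger~\cite{cdgs}, replaces $n$ bits of advice about a random oracle by about $nq$ fixed entries. Hellman's tables~\cite{hellman} show that the factor $q$ is needed. For inverting a random function on $N$ points, the best general lower bound is still Yao's $nq=\widetilde\Omega(N)$~\cite{yao}, and a substantial improvement would imply new circuit lower bounds~\cite{ck}. Stronger bounds are known for restricted algorithms~\cite{bbs,chm,sieradzki}.

We leave the algorithm unrestricted and let the oracle drift. The factor $q$ is then replaced by $1/\eps$, the inversion bound becomes $n/\eps+q=\Omega(N)$, and for retrieval we obtain the leading constant. We make no claim about the open problem at $\eps=0$. Error-correcting data structures~\cite{dewolf} are a different model, in which a designed encoding is corrupted and the answers refer to the original data.

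Several of our tools are borrowed. The maximal-set argument in Lemma~\ref{lem:peel} resembles the one used for dense sources in~\cite{glmwz,cdgs}. Theorem~\ref{thm:dep} adapts the converse arguments of Wyner and Ziv~\cite{wz} and of Ahlswede and Csisz\'ar~\cite{ac}. Identity~\eqref{eq:area} is a form of the area theorem of coding theory~\cite{akt}. Our construction combines Hellman's method for permutations with Slepian--Wolf binning~\cite{sw}.

\section{Background}

\subsection{Transfer Learning}

Pan and Yang~\cite{pan} classify transfer methods by what is passed on: instances, feature representations, parameters, or relations. A finite string can encode any of these. We will compare arbitrary strings with a restrictive version of the first kind.

\subsection{The Search Framework}

In the framework of Monta\~nez~\cite{montanez}, a problem has a search space $\Omega$, a target set $T\subseteq\Omega$ and an information resource. An algorithm queries the resource adaptively in order to locate a target. As in~\cite{williams}, the transferred string is available before the first query. Only bits and queries are counted, so computation is free.

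\subsection{Casting Drift into the Search Framework}

There are $N$ \emph{sites}. The source resource is $X=(X_1,\dots,X_N)$ and the recipient resource is $Y=(Y_1,\dots,Y_N)$, with entries in a finite alphabet $\Sigma$. The pairs $(X_i,Y_i)$ are independent. Pair $i$ has law $P_i$, with marginals $\mu_i$ and $\nu_i$. We say that the \emph{drift is at least $\eps$} if
\begin{equation}\label{eq:drift}
P_i(x,y)\ge\eps\,\mu_i(x)\nu_i(y)\qquad\text{for all }i,x,y.
\end{equation}
The basic example is \emph{resampling at rate $\eps$}: each $Y_i$ is drawn afresh from $\mu_i$ with probability $\eps$, and otherwise equals $X_i$.

The search space $\Omega$ consists of the nonempty sets of at most $r$ sites. A \emph{task} $c$ is drawn independently of $(X,Y)$ from an arbitrary distribution on a finite set. Each task has an arbitrary relation $R_c$, which defines the target set
\[
T=\{W\in\Omega:(W,Y_W)\in R_c\}.
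\]
A query to site $i$ returns $Y_i$. The search succeeds if it queries all the sites of some target. We call this an \emph{$r$-local problem}. When $r=1$, evaluating a candidate reveals whether it is a target. Larger $r$ covers searches for a good combination of components.

\section{Preliminaries}

We write $\log$ for the base-two logarithm and $\ln$ for the natural one. All schemes may use shared and private random coins.

\subsection{Transfer Schemes and Instance Schemes}

A \emph{transfer scheme} has an encoder and a searcher. The encoder sees $X$ and produces $L\in\{0,1\}^n$. The searcher sees $L$ and $c$, and makes at most $q$ adaptive queries to $Y$. Let $\ptl(n,q)$ be the best success probability of such a scheme.

An \emph{instance scheme} first sets aside a set $A$ of sites, independently of the data and the task. The source looks only at $X_A$, selects $B\subseteq A$ with $|B|\le m$, and sends the list $(i,X_i)_{i\in B}$. The recipient makes at most $q$ queries, each to a listed site or to a site outside $A$. Let $\pin(m,q)$ be the best success probability of such a scheme.

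These restrictions prevent the choice of instances from acting as a hidden code. The list says nothing about any entry that the recipient may query, apart from the listed entries themselves.

\subsection{Retrieval and Zero-Shot Success}

In the \emph{retrieval problem} the pairs $(X_i,Y_i)$ are also identically distributed. The target is a single uniformly random site $\tau$. The searcher is told $c=Y_\tau$, and succeeds if it queries $\tau$. This is the planted form of the $1$-local problem of finding a site with a given value. Without transfer the best success probability is $q/N$. So for $q=o(N)$, success with transfer asymptotically equals the gain from transfer, which~\cite{williams} calls affinity.

A searcher is \emph{zero-shot} if it chooses all $q$ queries before seeing any answer.

By \emph{uniform retrieval with budget $\sigma>0$} we mean the following sequence of problems, indexed by $N\to\infty$. The entries of $X$ are uniform on $\{0,1\}^d$, where $d\ge\log N$, and $Y$ is obtained by resampling at a fixed rate $\eps\in(0,1)$. The parameters satisfy
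\[
q\to\infty,\qquad I_q:=\log(N/q)\to\infty,\qquad n=\lfloor\sigma NI_q\rfloor .
\]
Thus $\sigma=1$ is the cost of storing, for every site, a fingerprint that narrows the search to about $q$ candidates.

\section{Theoretical Results}

Our first result holds for every local problem and every query budget. All proofs are in the appendix.

\begin{restatable}[Universality of Instance Transfer]{theorem}{univ}\label{thm:univ}
Consider an $r$-local problem with drift at least $\eps\in(0,1/2]$. Let $\delta\in(0,1)$ and $m\ge(4n+20\ln(1/\delta))/\eps$. Then for every $q$,
\[
\ptl(n,q)\le(8/\eps)^r\bigl(\pin(m,q)+\delta\bigr).
\]
If $r=1$, then $\ptl(n,q)\le 11\,\pin(m,q)+\delta$.
\end{restatable}

There are at most $(1+N|\Sigma|)^m$ lists of at most $m$ instances. Taking $\delta=2^{-n}$ therefore gives
\[
\pin\Bigl(\Bigl\lfloor\frac{n}{\log(1+N|\Sigma|)}\Bigr\rfloor,q\Bigr)
\le\ptl(n,q)\le
\Bigl(\frac8\eps\Bigr)^{r}\Bigl(\pin\bigl(\lceil18n/\eps\rceil,q\bigr)+2^{-n}\Bigr).
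\]
For fixed $r$ and $\eps$, this characterizes the value of transfer on every problem in the class, up to a constant factor in probability and a logarithmic factor in length. The comparison is multiplicative, so it remains informative when success is rare.

Related problems often share global structure as well. Suppose the assumptions hold conditionally on a latent parameter $\theta$. Applying the theorem for each $\theta$ and averaging gives the same bounds, with $\pin$ computed for schemes that are told $\theta$. In such models, \textbf{transfer can do little more than convey the shared parameter and memorize instances}.

The proof singles out the \emph{pivotal} sites, those whose erasure makes the observed string much less likely. After drift there are only $O(n/\eps)$ of them, with an exponential tail. The recipient is given these entries and invents a plausible source around them. Most of its simulated history is fictitious, but only the $r$ entries of the final solution have to be real. This is why $q$ does not enter the bound.

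For retrieval, condition~\eqref{eq:drift} can be weakened. Let $s$ be the strong data processing constant of the pair $(X_1,Y_1)$. This is the least number such that $I(U;Y_1)\le s\,I(U;X_1)$ for all Markov chains $U-X_1-Y_1$.

\begin{restatable}[Retrieval under Imperfect Dependence]{theorem}{dep}\label{thm:dep}
In any retrieval problem with $s<1$,
\[
\ptl(n,q)\le\max\Bigl\{\frac{2eq}{N},\ \frac{s}{1-s}\cdot\frac nN\Bigr\}.
\]
If the drift is at least $\eps$, then $s\le1-\eps$.
\end{restatable}

When $s$ is bounded away from one, constant success requires either a linear number of queries or a linear number of bits. The next theorem gives the exact answer under resampling. It also covers an encoder that does not know how much drift there will be.

\begin{restatable}[Area Law for Transfer]{theorem}{area}\label{thm:area}
Consider uniform retrieval with budget $\sigma$, and let $u:(0,1)\to[0,1]$ be nonincreasing. There are encoders that do not depend on $\eps$, together with searchers whose success probabilities satisfy
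\[
\liminf_{N\to\infty}\phi_N(\eps)\ge(1-\eps)u(\eps)\qquad\text{for all }\eps\in(0,1),
\]
if and only if
\[
\int_0^1u(\eps)\dif\eps\le\sigma .
\]
This holds whether or not the searchers know $\eps$. Moreover, for each fixed $\eps$,
\[
\lim_{N\to\infty}\ptl(n,q)=(1-\eps)\min\{1,\sigma/\eps\}.
\]
\end{restatable}

The factor $1-\eps$ is the chance that the target's own entry survives. After dividing by it, the area under the affinity curve is limited by the number of transferred bits, and that area can be spent in any nonincreasing shape. The conservation theorem of~\cite{williams} balances affinity across targets. This one balances it across amounts of shift.

Finally, we determine how zero-shot success is related to success after adaptation.

\begin{restatable}[Price of Zero-Shot Success]{theorem}{zero}\label{thm:zero}
Consider uniform retrieval with budget $\sigma$ and rate $\eps$, and let $0\le z\le\phi\le1-\eps$. One sequence of encoders can give a zero-shot searcher success $z-o(1)$ or more, and an adaptive searcher success $\phi-o(1)$ or more, if and only if
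\[
z+\frac{\eps}{1-\eps}\,\phi\le\sigma .
\]
If $\sigma\le\eps$, every sequence of encoders that attains the limit of $\ptl(n,q)$ has zero-shot success tending to $0$. Its adaptive success also tends to $0$ at every fixed rate $\eps'>\eps$.
\end{restatable}

When bits are scarce, \textbf{every optimal transferred string looks useless before adaptation}. It also fails completely if the drift is slightly larger than anticipated.

\section{Examples and Applications}

\subsection{Examples}

The following calculation with Hellman's chains shows that Theorem~\ref{thm:univ} needs both the drift and the factor $1/\eps$.

\begin{restatable}{proposition}{chains}\label{prop:chains}
Let $\Sigma=\{1,\dots,N\}$, let $X$ and $c\in\Sigma$ be uniform, and let $Y$ be obtained by resampling at rate $\eps\ge0$. Let the targets be the single sites with $Y_i=c$. Then $\pin(m,q)\le(m+q)/N$. If $a,t$ are positive integers with $\eps t\le1/2$ and $2a(t+1)^2\le N$, then
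\[
\ptl\bigl(a\lceil\log N\rceil,t\bigr)\ge\frac{at}{4N}.
\]
\end{restatable}

First take $\eps=0$, with $a$ and $t$ of order $N^{1/3}$. General transfer then succeeds with probability $\Omega(N^{-1/3})$, while $O(n)$ instances give only $O(N^{-2/3}\log N)$. So universality fails by a polynomial factor without drift.

Next take $t=\lfloor1/(2\eps)\rfloor$ and $a$ large. Matching the transfer scheme within an absolute constant now requires $m=\Omega(n/(\eps\log N))$. The list length in the case $r=1$ of Theorem~\ref{thm:univ} is therefore optimal up to a logarithm. That theorem also bounds the probability of inversion by $O((n/\eps+q)/N)+2^{-n}$, as claimed in Section~2.

\subsection{The Transferability Heuristic}

The heuristic of~\cite{williams} predicts successful transfer when the source model does well on the recipient problem without further training, and failure when it performs at chance. Consider uniform retrieval with $\sigma=0.1$. The table gives the limiting success probabilities of three strings of equal length, built as in the proof of Theorem~\ref{thm:zero}.

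\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Contents of $L$ & Zero-shot & Adaptive & Adaptive\\
 & $\eps=0.1$ & $\eps=0.1$ & $\eps=0.2$\\ \hline
Memorized fingerprints & 9\% & 9\% & 8\%\\
Half of the bits for each & 4.5\% & 49.5\% & 4\%\\
Drift-correcting index & 0\% & 90\% & 0\%\\ \hline
\end{tabular}
\end{center}

At $\eps=0.1$ the heuristic prefers the first string, which gains nothing from adaptation. It rejects the third, which is ten times better and is optimal. Theorem~\ref{thm:zero} shows that no better construction can remove this conflict. A good zero-shot score does guarantee a minimum level of performance, but a poor score is no evidence of a limit on performance.

\section{Conclusion}

For local search problems with drifting independent entries, a transferred bit is worth at most $O(1/\eps)$ memorized instances, however long the recipient searches. For retrieval, an area law gives the exact value of a bit, and it determines the cost of both robustness and zero-shot performance.

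These results count queries rather than computation, and they assume that the entries are independent, possibly given a shared parameter. We do not know whether the factor $(8/\eps)^r$ can be replaced by a constant when the list is allowed to grow polynomially in $r$. That would extend universality to problems whose solutions involve many entries.

\section*{Appendix: Proofs}

\subsection*{Universality}

Fix a transfer scheme. By fixing its coins we may assume that the encoder and the searcher are deterministic. We ignore symbols of probability zero. By~\eqref{eq:drift},
\[
K_i(y\mid x)=\frac{P_i(y\mid x)-\eps\nu_i(y)}{1-\eps}
\]
is a probability kernel, and $\sum_x\mu_i(x)K_i(y\mid x)=\nu_i(y)$. We may therefore generate $Y$ as follows. Put each site in a set $A$ independently with probability $1-\eps$. Draw $Y_i$ from $K_i(\cdot\mid X_i)$ if $i\in A$, and from $\nu_i$ otherwise.

Let $Z$ be $X$ with the entries outside $A$ replaced by $*$. For such a masked string $z$, let $A(z)$ be its set of unmasked sites, and let $z\setminus U$ be the result of also masking $U$. Define
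\begin{align*}
F_l(z)&=\Pr\bigl(L=l\mid X_{A(z)}=z_{A(z)}\bigr),\\
B_k(l,z)&=\{i\in A(z):F_l(z)>k\,F_l(z\setminus\{i\})\}.
\end{align*}
The set of \emph{pivotal sites} is $B=B_8(L,Z)$.

\begin{lemma}[Few Sites Are Pivotal]\label{lem:tail}
$\E\exp(\eps|B|/20)\le2^{n/4}$.
\end{lemma}

\begin{proof}
Give the sites independent uniform times $t_i\in[0,1]$, independent of $X$. Let $Z^v$ be $X$ masked outside $\{i:t_i\le v\}$. We may take $Z=Z^{1-\eps}$. Define
\[
J=\bigl|\{i:t_i>1-\eps,\ i\in B_4(L,Z^{t_i})\}\bigr|,\qquad
\Lambda=\int_{1-\eps}^1|B_4(L,Z^v)|\,\frac{\mathrm{d}v}{v}.
\]
We bound $J$, then $\Lambda$, then $|B|$.

\emph{Step 1.} Fix the times and a string $l$. Reveal the entries of $X$ in order of increasing time, and let $M_k$ be the conditional probability of $L=l$ after $k$ entries. This is a martingale with $M_0=\Pr(L=l)$ and $M_N=\one_{L=l}$. Let $J_k$ count the steps $j\le k$ with $M_j>4M_{j-1}$. For every $R\ge0$,
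\[
\sqrt R\,(5/4)^{\one_{R>4}}\le(1+R)/2 .
\]
Apply this with $R=M_k/M_{k-1}$ when $M_{k-1}>0$, and note that $M_k=0$ otherwise. It follows that $\sqrt{M_k}\,(5/4)^{J_k}$ is a supermartingale. On the event $L=l$ we have $J\le J_N$, so $\E[\one_{L=l}(5/4)^J]\le\sqrt{\Pr(L=l)}$. Summing over $l$ and using Cauchy--Schwarz gives
\[
\E(5/4)^J\le2^{n/2}.
\]

\emph{Step 2.} Now fix $X$, and let $v$ decrease from $1$ to $1-\eps$. Then $Z^v$ is a finite-state Markov jump process in which each unmasked site is masked at rate $1/v$. The jumps counted by $J$ occur at rate $|B_4(L,Z^v)|/v$. Let $J(v)$ and $\Lambda(v)$ be the contributions to $J$ and $\Lambda$ from $(v,1]$, and consider
\[
(4/5)^{J(v)}e^{\Lambda(v)/5}.
\]
Each counted jump removes one fifth of this quantity, and between jumps it grows at relative rate $|B_4(L,Z^v)|/(5v)$. These effects cancel, so it is a bounded martingale with mean one. By Cauchy--Schwarz and Step~1,
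\[
\E e^{\Lambda/10}\le\bigl(\E[(4/5)^Je^{\Lambda/5}]\bigr)^{1/2}\bigl(\E(5/4)^J\bigr)^{1/2}\le2^{n/4}.
\]

\emph{Step 3.} Condition on $L=l$ and $Z=z$. Let $i\in B_8(l,z)$ and $v\ge1-\eps$. Condition also on the set $D$ of sites with times in $(1-\eps,v]$. Write $(z,x)$ for $z$ with the values $x$ filled in on $D$, and let $\mu_D=\prod_{j\in D}\mu_j$. The conditional probability of $X_D=x$ is $\mu_D(x)F_l(z,x)/F_l(z)$. If $i\notin B_4(l,(z,x))$, then $F_l(z,x)\le4F_l(z\setminus\{i\},x)$. Hence the conditional probability of $i\notin B_4(L,Z^v)$ is at most
\[
\sum_x\mu_D(x)\frac{4F_l(z\setminus\{i\},x)}{F_l(z)}=\frac{4F_l(z\setminus\{i\})}{F_l(z)}<\frac12 .
\]
Therefore $\E[\Lambda\mid L,Z]\ge\eps|B|/2$. Conditional Jensen's inequality and Step~2 complete the proof.\qed
\end{proof}

Let $\win$ be the event that the search succeeds. On $\win$, let $W$ be the first fully queried target in some fixed ordering of $\Omega$. Both $\win$ and $W$ are determined by $(c,L,Y)$. Put
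\[
\kappa=1+8(1-\eps)/\eps\le8/\eps .
\]

\begin{lemma}[Reduction to Pivotal and Fresh Sites]\label{lem:peel}
For every task $c$,
\[
\Pr(\win\mid c)\le\E\bigl[\one_{\win}\,\one_{W\cap A\subseteq B}\,\kappa^{|W\setminus A|}\mid c\bigr].
\]
\end{lemma}

\begin{proof}
We have $\Pr(Z=z,L=l,Y=y)=F_l(z)\,w(z,y)$, where $w(z,y)=\prod_iw_i(z_i,y_i)$ and
\[
w_i(x,y_i)=(1-\eps)\mu_i(x)K_i(y_i\mid x),\qquad w_i(*,y_i)=\eps\nu_i(y_i).
\]
In particular,
\begin{equation}\label{eq:ratio}
\sum_{x\ne*}w_i(x,y_i)=\frac{1-\eps}{\eps}\,w_i(*,y_i).
\end{equation}

Fix $(c,l,y)$ on which the search succeeds. This fixes $W$. For each $z$, choose an inclusion-maximal set $U\subseteq W\cap A(z)$ with
\[
F_l(z)\le8^{|U|}F_l(z\setminus U).
\]
One exists because the empty set satisfies the inequality. Put $z'=z\setminus U$. For $i\in W\cap A(z')$, maximality gives
\[
8^{|U|}F_l(z')\ge F_l(z)>8^{|U|+1}F_l(z'\setminus\{i\}).
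\]
Thus $W\cap A(z')\subseteq B_8(l,z')$.

All strings $z$ that lead to a given pair $(z',U)$ arise by filling in $z'$ on $U$. By~\eqref{eq:ratio}, the sum of $F_l(z)w(z,y)$ over these strings is at most
\[
\bigl(8(1-\eps)/\eps\bigr)^{|U|}F_l(z')\,w(z',y).
\]
Summing over $U\subseteq W\setminus A(z')$ and over $z'$ gives
\[
\Pr(L=l,Y=y)\le\sum_{z'}\one_{W\cap A(z')\subseteq B_8(l,z')}\,\kappa^{|W\setminus A(z')|}\,F_l(z')\,w(z',y).
\]
Finally, sum over the pairs $(l,y)$ on which the search succeeds.\qed
\end{proof}

\begin{lemma}[Simulation from Instances]\label{lem:sim}
For every $m$,
\[
\pin(m,q)\ge\E\bigl[\one_{\win}\,\one_{W\cap A\subseteq B}\,\one_{|B|\le m}\,(1-\eps)^{|W\cap A|}\bigr].
\]
\end{lemma}

\begin{proof}
We first describe an instance scheme with no cap on the list. The set $A$ is drawn as above from shared coins. The source replaces the entries of $X$ outside $A$ by private fresh samples, and applies the original encoder to obtain a string $L'$. It sends the sites in $B'=B_8(L',Z)$ with their values. This rule reads only $X_A$, and $(Z,L')$ has the same law as $(Z,L)$.

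The recipient samples $(\tilde Z,\tilde L)$ from the conditional law of $(Z,L')$ given $(A,B',X_{B'})$. The sampled pair again has the law of $(Z,L)$. It satisfies
\[
A(\tilde Z)=A,\qquad B_8(\tilde L,\tilde Z)=B',\qquad \tilde Z_{B'}=X_{B'} .
\]
The recipient runs the original searcher on $(c,\tilde L)$ and answers its queries from a resource $\tilde Y$, generated on demand:
\begin{itemize}
\item If $i\notin A$, it queries $Y_i$ and sets $\tilde Y_i=Y_i$.
\item If $i\in A\setminus B'$, it samples $\tilde Y_i$ from $K_i(\cdot\mid\tilde Z_i)$ without a query.
\item If $i\in B'$, it queries $Y_i$ and \emph{keeps} that value as $\tilde Y_i$ with probability
\[
(1-\eps)K_i(Y_i\mid X_i)/P_i(Y_i\mid X_i).
\]
Otherwise it samples $\tilde Y_i$ from $K_i(\cdot\mid X_i)$.
\end{itemize}
This takes at most $q$ real queries, all of them permitted.

Condition on $(c,Z,L',\tilde Z,\tilde L)$. The real entries $Y_i$ remain independent. They have law $\nu_i$ outside $A$, since $L'$ did not use those sites, and law $P_i(\cdot\mid X_i)$ on $B'$. At a site $i\in B'$, the probability of keeping and answering $y$ is $(1-\eps)K_i(y\mid X_i)$. The probability of not keeping and answering $y$ is $\eps K_i(y\mid X_i)$. Hence $(c,\tilde Z,\tilde L,\tilde Y)$ has the law of $(c,Z,L,Y)$, and given this tuple the sites of $B'$ are kept independently with probability $1-\eps$.

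Suppose the simulated search succeeds with a target $W$ such that $W\cap A\subseteq B'$, and every site of $W\cap A$ is kept. Then all sites of $W$ were really queried and $\tilde Y_W=Y_W$, so the real search succeeds.

To impose the cap, let the source send the empty list when $|B'|>m$. The recipient's rule is unchanged, and is arbitrary on inputs that previously had probability zero. Runs with $|B'|\le m$ are unaffected, which proves the bound.\qed
\end{proof}

\univ*

\begin{proof}
By Lemma~\ref{lem:tail} and Markov's inequality,
\[
\Pr(|B|>m)\le2^{n/4}e^{-\eps m/20}\le\delta,
\]
because $(\ln2)/4<1/5$. Since $\kappa(1-\eps)\ge1$ and $|W|\le r$, we have $\kappa^{|W\setminus A|}\le\kappa^r(1-\eps)^{|W\cap A|}$. Average Lemma~\ref{lem:peel} over $c$ and split according to whether $|B|\le m$. Lemma~\ref{lem:sim} then gives $\Pr(\win)\le\kappa^r(\pin(m,q)+\delta)$.

Now let $r=1$. Let $p_{c,i}$ be the probability that site $i$ is a target for task $c$, and let $s_c$ be the sum of the $q$ largest of these numbers. Whether the searcher queries $i$ is determined by $c$, $L$ and the entries of $Y$ other than $Y_i$. Given $c$, the event that $i\notin A$ and $i$ is a target is independent of these, and has probability $\eps p_{c,i}$. Therefore
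\[
\kappa\Pr(\win,\ W\cap A=\emptyset\mid c)\le\kappa\eps\sum_ip_{c,i}\Pr(i\text{ is queried}\mid c)\le8s_c .
\]
Lemma~\ref{lem:peel} and the bound $\Pr(\win\mid c)\le1$ now give
\[
\Pr(\win\mid c)\le\Pr(\win,\ W\subseteq B\mid c)+\min\{1,8s_c\}.
\]
By Lemma~\ref{lem:sim}, the first term averages to at most $2\pin(m,q)+\delta$. The second term is at most $9(1-e^{-s_c})$. The instance scheme with $A=\emptyset$ that queries the $q$ most likely sites succeeds on task $c$ with probability at least $1-e^{-s_c}$. So the second term averages to at most $9\pin(m,q)$.\qed
\end{proof}

\subsection*{Upper Bounds for Retrieval}

In this part we include all the searcher's coins, shared or private, in $L$. They are independent of $X$, so $I(X;L)\le n$. Write $Y_{-i}$ for $Y$ without entry $i$.

Let $S_i\subseteq\Sigma$ be the set of values $c$ for which the searcher, run on $(L,c)$ with resource $Y$, queries site $i$. The run does not depend on $Y_i$ until $i$ is queried. So $S_i$ is a function of $(L,Y_{-i})$, and the success probability is $\Pr(Y_\tau\in S_\tau)$. Each $c$ lies in at most $q$ of the sets $S_i$. With $\nu$ denoting the law of $Y_1$, this gives
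\begin{equation}\label{eq:beta}
\beta:=\E\,\nu(S_\tau)\le q/N .
\end{equation}
We use two standard bounds on the binary relative entropy:
\begin{equation}\label{eq:kl}
\mathrm{kl}(a\|\beta)\ge a\log\frac{a}{e\beta},\qquad \mathrm{kl}(a\|\beta)\ge a\log\frac1\beta-1 .
\end{equation}

\dep*

\begin{proof}
Let $U_i=(L,Y_{-i})$. Then $U_i-X_i-Y_i$ is a Markov chain, so
\[
I(U_i;X_i\mid Y_i)=I(U_i;X_i)-I(U_i;Y_i).
\]
Together with $I(U_i;Y_i)\le sI(U_i;X_i)$, this yields
\[
I(U_i;Y_i)\le\frac{s}{1-s}I(U_i;X_i\mid Y_i)=\frac{s}{1-s}I(L;X_i\mid Y).
\]
The equality uses the independence of $Y_{-i}$ and $(X_i,Y_i)$. The $X_i$ are independent given $Y$, and $L-X-Y$ is a Markov chain. Hence
\[
\sum_iI(L;X_i\mid Y)\le I(L;X\mid Y)\le I(L;X)\le n .
\]
Let $\phi$ be the success probability. Data processing applied to the event $Y_\tau\in S_\tau$ gives
\[
\mathrm{kl}(\phi\|\beta)\le\frac1N\sum_iI(U_i;Y_i)\le\frac{s}{1-s}\cdot\frac nN .
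\]
If $\phi\ge2eq/N$, the left side is at least $\phi$ by~\eqref{eq:beta} and~\eqref{eq:kl}. This proves the bound.

Under~\eqref{eq:drift}, $Y_1$ can be generated from a copy $Z_1$ of $X_1$ that is masked with probability $\eps$. Then $I(U;Y_1)\le I(U;Z_1)=(1-\eps)I(U;X_1)$.\qed
\end{proof}

Now consider uniform retrieval. Let $V^\eps$ be $X$ with each entry masked independently with probability $\eps$, and define
\[
j(\eps)=\frac1N\sum_iI\bigl(X_i;L,V^\eps_{-i}\bigr).
\]
This function depends on the encoder, and is unaffected by the searcher's private coins.

\begin{lemma}\label{lem:area}
The function $j$ is nonincreasing on $[0,1]$, and
\begin{equation}\label{eq:area}
\int_0^1j(\eps)\dif\eps=\frac{I(X;L)}{N}\le\sigma I_q .
\end{equation}
At rate $\eps$, every searcher succeeds with probability at most
\begin{equation}\label{eq:fano}
(1-\eps)\min\Bigl\{1,\frac{j(\eps)+1}{I_q}\Bigr\}+\frac qN .
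\end{equation}
For a zero-shot searcher, $j(\eps)$ can be replaced by $j(1)$.
\end{lemma}

\begin{proof}
Monotonicity follows from data processing. Give the sites independent uniform times. For fixed times, the chain rule and the independence of the entries give
\[
I(X;L)=\sum_iI\bigl(X_i;L,(X_k)_{t_k>t_i}\bigr).
\]
Given $t_i=\eps$, each other entry appears in the $i$th term independently with probability $1-\eps$. Averaging over the times proves~\eqref{eq:area}.

Let $a=\Pr(X_\tau\in S_\tau)$. The resampling at site $\tau$ is independent of $(X_\tau,S_\tau)$, so the success probability is exactly
\begin{equation}\label{eq:split}
(1-\eps)a+\eps\beta .
\end{equation}
The vector $Y_{-i}$ can be generated from $V^\eps_{-i}$. By data processing, \eqref{eq:beta} and~\eqref{eq:kl},
\[
j(\eps)\ge\frac1N\sum_iI(X_i;S_i)\ge\mathrm{kl}(a\|\beta)\ge aI_q-1 .
\]
This proves~\eqref{eq:fano}. For a zero-shot searcher $S_i$ is a function of $L$ alone, so the same inequalities hold with $j(1)$.\qed
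\end{proof}

\subsection*{Attaining the Bounds}

The next lemma builds an index that stores only check bits and a few pointers. It recovers the source's entries from the recipient's resource as they are needed.

\begin{lemma}[Drift-Correcting Index]\label{lem:index}
For every $\eta\in(0,1/4)$ there are constants $Q$ and $\ell_0$ with the following property. Let $\ell_0\le\ell\le d$, let $G$ be a group of $K=2^\ell$ sites, and let $\lambda\in[0,1]$. There is an encoding of $X_G$ in at most $(\lambda+4\eta)K\ell$ bits, and a search that makes at most $Q$ queries, all in $G$. At every rate $\eps\le\lambda$, for $\tau$ uniform in $G$, the search on input $X_\tau$ queries $\tau$ with probability at least $1-3\eta$.
\end{lemma}

\begin{proof}
Identify $G$ with $\{1,\dots,K\}$. Let the \emph{fingerprint} $h_i$ be the first $\ell$ bits of $X_i$. Define
\[
k_i=|\{i'\le i:h_{i'}=h_i\}|,\qquad \rho(i)=|\{i':h_{i'}<h_i\}|+k_i .
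\]
Then $\rho$ is a permutation of $G$. Put $t=\lceil4/\eta\rceil$, and choose a power of two $b$ with $t^2e^{-2\eta^2b}\le\eta/2$. Split $G$ into blocks of $b$ sites. The encoding has three parts, each padded to a fixed length.

\emph{Ranks.} Store the multiplicity of every fingerprint in unary, using $2K$ bits. Store the numbers $k_i$ in unary, using at most $2K/\eta$ bits, and give up if they do not fit. Since $\E\sum_ik_i\le2K$, we give up with probability at most $\eta$. This part allows $\rho(i)$ to be computed from $i$ and $h_i$. It also gives the interval of ranks that belongs to any fingerprint.

\emph{Pointers.} On each cycle of $\rho$ longer than $t$, mark sites so that consecutive marks are at most $t$ steps apart. At most $2K/t$ marks are needed in total. Store each mark together with the preceding mark on its cycle. This takes at most $\eta K\ell+O(\ell)$ bits.

To find $\rho^{-1}(v)$, walk along $v,\rho(v),\rho^2(v),\dots$ until returning to $v$ or meeting a mark, which may be $v$ itself. In the second case, jump to the preceding mark and walk forward until reaching $v$. This uses at most $t$ evaluations of $\rho$, the last of them at $\rho^{-1}(v)$.

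\emph{Checks.} For each block, store a hash of its vector of fingerprints. The hash is a shared uniformly random function with $\lceil(\lambda+2\eta)b\ell\rceil$ output bits. To obtain $h_i$, query the entire block containing $i$. Then look for a vector that has the stored hash and differs from the fingerprints of the answers in at most $(\lambda+\eta)b$ positions.

There are at most $2^b2^{(\lambda+\eta)b\ell}$ vectors within that distance. By Hoeffding's inequality and a union bound, for each fixed $X$ a given block fails to decode correctly with probability at most
\[
e^{-2\eta^2b}+2^{b-\eta b\ell}\le\eta/t^2,
\]
provided that $\ell_0$ is large enough.

The three parts have total length $(\lambda+3\eta)K\ell+O_\eta(K)$, which is within the stated bound for large $\ell_0$.

The search finds the interval of ranks belonging to the fingerprint of its input. It inverts the first $t$ of those ranks, or all of them if there are fewer. Each inversion is stopped after $t$ evaluations. The search therefore makes at most $Q=t^2b$ queries on every input.

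On input $X_\tau$, a run without errors evaluates $\rho$ at $\tau$, and hence queries $\tau$, provided that $k_\tau\le t$. Since $\E(k_\tau-1)\le1$, this condition fails with probability at most $1/t\le\eta$. The run without errors uses at most $t^2$ blocks, and these are determined by $(X,\tau)$. All of them decode correctly except with probability $\eta$. Adding the probability of giving up, the total failure probability is at most $3\eta$.\qed
\end{proof}

Both remaining constructions use the same layout. Fix $\eta<\min\{1/4,\sigma/5\}$, take $Q$ from Lemma~\ref{lem:index}, and put
\[
\ell=\lceil\log(QN/q)\rceil,\qquad K=2^\ell,\qquad g=\lfloor N/K\rfloor,\qquad \xi=1-5\eta/\sigma .
\]
Form $g$ disjoint groups of $K$ sites. Since $q\to\infty$ and $I_q\to\infty$, we have $g\to\infty$, $gK/N\to1$ and $\ell/I_q\to1$. For large $N$ we also have $\ell_0\le\ell\le d$. As $gQ\le q$, the searcher can afford to search every group.

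\area*

\begin{proof}
Suppose the success guarantees hold, with searchers that may know $\eps$. By~\eqref{eq:fano}, $\liminf_Nj(\eps)/I_q\ge u(\eps)$ for every $\eps$. Fatou's lemma and~\eqref{eq:area} give $\int_0^1u\le\sigma$.

Conversely, suppose that $\int_0^1u\le\sigma$. Encode group $k\in\{1,\dots,g\}$ by Lemma~\ref{lem:index} with
\[
\lambda_k=\sup\{\eps:\xi u(\eps)\ge k/g\},\qquad\text{where }\sup\emptyset=0 .
\]
Since $u$ is nonincreasing, $\lambda_k$ is the measure of the set in braces. Therefore
\[
\sum_k\lambda_k=\int_0^1\lfloor g\xi u(\eps)\rfloor\dif\eps\le g\xi\sigma .
\]
The total length is at most $(\xi\sigma+4\eta)N\ell=(\sigma-\eta)N\ell$, which is at most $n$ for large $N$.

At rate $\eps$, at least $\lfloor g\xi u(\eps)\rfloor$ groups have $\lambda_k\ge\eps$. By~\eqref{eq:split} and Lemma~\ref{lem:index}, searching every group succeeds with probability at least
\[
(1-\eps)(1-3\eta)\,\xi\,u(\eps)-o(1),
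\]
uniformly in $\eps$. Neither the encoder nor the searcher uses $\eps$. Letting $\eta\to0$ sufficiently slowly with $N$ proves the first assertion.

For fixed $\eps$, take $u=\min\{1,\sigma/\eps\}$ on $(0,\eps]$ and $u=0$ elsewhere. This gives the lower bound on the limit of $\ptl$. For the upper bound, monotonicity and~\eqref{eq:area} give $\eps j(\eps)\le\sigma I_q$, and we substitute this into~\eqref{eq:fano}.\qed
\end{proof}

\zero*

\begin{proof}
By monotonicity and~\eqref{eq:area}, every encoder satisfies
\begin{equation}\label{eq:two}
\eps j(\eps)+(\eps'-\eps)j(\eps')\le\sigma I_q\qquad\text{for }\eps<\eps'\le1 .
\end{equation}
By Lemma~\ref{lem:area}, the two success guarantees imply
\[
\frac{j(\eps)}{I_q}\ge\frac{\phi}{1-\eps}-o(1),\qquad \frac{j(1)}{I_q}\ge\frac{z}{1-\eps}-o(1).
\]
Taking $\eps'=1$ in~\eqref{eq:two} proves necessity.

For sufficiency, put $\alpha=z/(1-\eps)$ and $\gamma=(\phi-z)/(1-\eps)$. Then $\alpha+\gamma\le1$ and
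\[
\alpha+\eps\gamma=z+\frac{\eps}{1-\eps}\,\phi\le\sigma .
\]
For $\lfloor\xi\alpha g\rfloor$ groups, store all the fingerprints, using $K\ell$ bits per group. For another $\lfloor\xi\gamma g\rfloor$ groups, use Lemma~\ref{lem:index} with $\lambda=\eps$. The total length is again at most $(\sigma-\eta)N\ell$.

In each group of the first kind, the searcher queries the first $Q$ sites whose stored fingerprint matches that of $c$, or all of them if there are fewer. These queries are zero-shot. If $\tau$ is uniform in such a group, then on input $X_\tau$ they miss $\tau$ with probability at most $1/Q\le\eta$. The adaptive searcher also searches the groups of the second kind. By~\eqref{eq:split}, the two success probabilities are at least $(1-3\eta)\xi z-o(1)$ and $(1-3\eta)\xi\phi-o(1)$. Now let $\eta\to0$ slowly.

Finally, suppose that $\sigma\le\eps$ and that the adaptive success tends to $(1-\eps)\sigma/\eps$. Then~\eqref{eq:fano} gives $\eps j(\eps)\ge(\sigma-o(1))I_q$. By~\eqref{eq:two}, $j(\eps')=o(I_q)$ for every fixed $\eps'\in(\eps,1]$. Both remaining claims follow from Lemma~\ref{lem:area}.\qed
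\end{proof}

\chains*

\begin{proof}
In an instance scheme, $c$ is among the listed values with probability at most $m/N$. Otherwise each new query returns $c$ with conditional probability at most $1/N$. This proves the first bound.

For the second, choose $a$ independent uniform starting sites with shared coins. From each start $x_0$, form the chain $x_0,\dots,x_t$ with $x_k=X_{x_{k-1}}$, and store its endpoint. The searcher follows the map $i\mapsto Y_i$ from $c$ until it is at a stored endpoint. It then restarts from the corresponding start and continues until a query returns $c$. It stops after $t$ queries in total.

Call a chain \emph{clean} if its $t+1$ sites are distinct and lie on no other chain. Expose the other chains first. Until its first collision, each new site of the given chain is uniform. So the chain fails to be clean with probability at most $a(t+1)^2/N\le1/2$. Given $X$ and the starts, none of $x_0,\dots,x_{t-1}$ is resampled with probability at least $1-\eps t\ge1/2$.

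When both events hold, the searcher succeeds for every $c\in\{x_1,\dots,x_t\}$. Clean chains are disjoint, so the expected number of values of $c$ on which it succeeds is at least $at/4$.\qed
\end{proof}

\end{document}
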